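# The exact price of simulation in anytime-valid testing of dependent data streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary data stream has law $Q$, and $H_0:Q=P_0$ is tested against $H_1:Q=P_1$. The null is available only through independent runs of a simulator, which cannot be conditioned on the observed past. We determine the optimal growth of e-processes that are valid for every simulator with a known geometric mixing rate $\kappa$. With $e^{\gamma t}$ runs by time $t$, the optimal rate is the largest $f$ such that $f/D+H_\gamma(f)/\kappa\le1$. Here $D$ is the Kullback–Leibler rate, and $H_\gamma(f)$ is the cost of a Huffman code for a total weight $f$ cut into pieces of size at most $\gamma$. In particular, the rate $D$ of the likelihood ratio requires $\gamma\ge D$, however large $\kappa$ is. If instead the simulator is known to forget its hidden state uniformly at rate $\kappa$, the optimal rate for subexponential budgets is $\min(D,\kappa)$. In each case one e-process attains the optimum for all regular hidden Markov nulls and all ergodic alternatives with $0<D<\infty$.

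## 1 Introduction

Many scientific models exist only as simulators, and their output is often a time series, such as the noise of a detector or the case counts of an epidemic. Such a program has an internal state. It can be run again with a new seed, but it cannot be started from the state of the real system, which is not observed.

A Monte Carlo test [4] treats the whole record as one observation and compares it with simulated records. It is valid under any dependence, but needs about $1/\alpha$ simulated records to reach level $\alpha$.

For independent data far fewer are needed. Forré and Brenner [1] compare each observation with $K$ fresh simulations and multiply the resulting soft-rank e-variables [2]. The product is valid whatever the law of the simulator. With a well-trained score and a large fixed $K$, it grows almost as fast as the likelihood ratio. They leave dependent streams as an open problem. Bortolato [3] extends the construction to simulators that can sample the next observation conditionally on the real past, which is the access that a hidden state prevents.

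Among related results, Ziv [5] and Gutman [6] study error exponents for finite-alphabet Markov sources known through training sequences. Wyner and Ziv [7] study how much training data is needed to classify stationary sources. Optimal growth rates for general i.i.d. nulls are characterized in [8, 9]. These results do not determine the growth rate against a simulator of unbounded memory.

This paper determines that rate under a known geometric mixing bound, for every exponential or superlinear subexponential simulation budget (Theorem 3.4). In terms of sample size, reaching level $\alpha$ with $\alpha^{-\theta}$ simulated records takes asymptotically
$$
\Big(\frac1D+\frac{H_\theta(1)}{\kappa}\Big)\log\frac1\alpha
$$
observations, when $1/\theta$ is not an integer. The first term is the cost with known densities, and the second is the price of simulation. Theorem 4.1 gives the rate $\min(D,\kappa)$ under the stronger assumption of uniform forgetting.

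The optimal test places the e-variables of [1] at the leaves of a binary tree. This adapts the Cantor-set blocking of Merlevède, Peligrad and Rio [10]. The main work is the converse, which shows that no other use of the data and simulations does better. It rests on the construction of a second simulator that obeys the same mixing bound, cannot be told from $P_0$ within the budget, and makes the observed data as likely as the tree allows.

## 2 Anytime-valid testing against a simulator of trajectories

Let $\mathcal X$ be a standard Borel space. All process laws are stationary laws on $\mathcal X^{\mathbb Z}$, and $P^n$ is the marginal of $P$ on $n$ consecutive coordinates. Time intervals are intervals of integers. The norm $\|\cdot\|$ is total variation, so two probability measures are at distance at most $2$.

Under $\mathbb P_{Q,P}$, the data $X$ have law $Q$, the runs $Z^1,Z^2,\dots$ have law $P$, and all are independent. We write $\mathbb P_1:=\mathbb P_{P_1,P_0}$. A *budget* is a nondecreasing integer sequence $M(t)$ with $M(t)/t\to\infty$.

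**Definition 2.1 (Simulation-based e-variables).** Let $\mathcal C$ be a class of laws. An *e-variable for $\mathcal C$ at time $t$* is a nonnegative function $W_t$ of $X_{1:t}$, of $Z^1_{1:t},\dots,Z^{M(t)}_{1:t}$ and of independent randomization, such that
$$
\mathbb E_{P,P}[W_t]\le1\qquad\text{for all }P\in\mathcal C .
$$
The sequence $(W_t)$ is an *e-process* if this also holds at all bounded stopping times.

Rejecting when an e-process reaches $1/\alpha$ has anytime-valid type-I error at most $\alpha$; see [11]. Validity is required over a class because the law of the simulator is unknown. In [1] the class consists of all i.i.d. laws.

**Definition 2.2 (Mixing classes).** For $g\ge0$ put $X_-=(X_i)_{i\le0}$ and $X_+=(X_i)_{i>g}$. The coefficients of strong mixing and of absolute regularity are
$$
a_P(g)=\sup_{A,B}\big|\operatorname{Cov}(1_A(X_-),1_B(X_+))\big|,\qquad
\beta_P(g)=\tfrac12\big\|P_{X_-,X_+}-P_{X_-}\otimes P_{X_+}\big\|.
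$$
Fix $C\ge1$ and $\kappa>0$. Let $\mathcal A$ be the class of laws with $a_P(g)\le Ce^{-\kappa g}$ for all $g$. Let $\mathcal B\subseteq\mathcal A$ be the class with $\beta_P(g)\le Ce^{-\kappa g}$ for all $g$.

Growth will be evaluated at the following pairs. These assumptions play no role in the validity of the tests.

**Notations 2.3 (Standing assumptions).** The law $P_0$ is a *regular hidden Markov law*. This means that there is a stationary Markov chain $(S_n)$ on a standard Borel space, with invariant law $\pi$ and kernel $T(s,ds')=q(s,s')\pi(ds')$, where $c^{-1}\le q\le c$. Given the chain, the outputs $Y_n$ are independent with laws $\lambda(S_n,\cdot)$, and $P_0$ is the law of $Y$. We assume
$$
\sup_s\tfrac12\|T^n(s,\cdot)-\pi\|\le C_0e^{-\kappa n}\qquad(n\ge0), \tag{1}
$$
with $C_0\ge1$ and $C\ge C_0e^\kappa+1$. Thus $P_0$ lies in $\mathcal B$ with room to spare. Every i.i.d. law is regular, with $C_0=1$ and any $\kappa$. The bounds on $q$ give
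$$
c^{-1}P_0^a\otimes P_0^b\le P_0^{a+b}\le c\,P_0^a\otimes P_0^b. \tag{2}
$$
The law $P_1$ is ergodic, and $D:=\lim_n n^{-1}\mathrm{KL}(P_1^n\|P_0^n)$ lies in $(0,\infty)$. We put $\Lambda_n=dP_1^n/dP_0^n$.

For each $b\geq1$, fix a countable algebra generating the $\sigma$-algebra of $\mathcal X^b$. A *score* is a rational-valued simple function $u$ over one of these algebras. There are countably many scores. Each defines
$$
h_n(x_{1:n})=\exp\Big(\frac1b\sum_{i=0}^{n-b}u(x_{i+1},\dots,x_{i+b})\Big).
$$

**Lemma 2.4 (Scores, see Proof B.1).** The limit defining $D$ exists. For each $d\in(0,D)$ there is a score, called *$d$-good*, with
$$
\mathbb E_{P_0}[h_n]\le1\ \text{ for all }n,\qquad P_1(h_n\ge ne^{dn})\to1 .
$$
Moreover, $n^{-1}\log\Lambda_n\to D$ in $L^1(P_1)$.

The last assertion is a version of the asymptotic equipartition property; compare [12].

**Definition 2.5 (Optimal growth).** A positive sequence $a_t$ is the *optimal growth* for $\mathcal C$, *attained* by the e-process $W^*$ for $\mathcal C$, if the following hold.

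1. For every sequence $W_t$ of e-variables for $\mathcal C$ and every $\varepsilon>0$,
$$
\mathbb P_1\big(\log W_t\ge(1+\varepsilon)a_t\big)\to0,\qquad \limsup_t\mathbb E_1[\log W_t]/a_t\le1 .
$$
2. $\log W_t^*/a_t\to1$ in $\mathbb P_1$-probability, and $\mathbb E_1[\log W_t^*]/a_t\to1$.

The competitors in the first condition may be designed with full knowledge of $P_0$ and $P_1$, provided they are valid over $\mathcal C$. In particular, they may use a perfectly trained classifier.

## 3 Construction of optimal e-variables for mixing simulators

Fix a score and a number $d>0$. Take $K\ge2$ and a *weight* $0<f\le\log K$. For a time window $I$ of length $n=\lceil f/d\rceil$, put
$$
E=\frac12+\frac12\min\Big\{e^f,\ \frac{(K+1)\,h_n(X_I)}{h_n(X_I)+\sum_{k=1}^Kh_n(Z^k_{1:n})}\Big\}. \tag{3}
$$
This is the e-variable of [1, 2], clipped to $[\frac12,e^f]$.

**Lemma 3.1 (One window).** We have $\mathbb E_{P,P}[E]\le1$ for every stationary $P$. If the score is $d$-good, then $\mathbb P_1(E<e^f/4)\le\eta(n)$, where $\eta(n)\to0$ and $\eta$ does not depend on $K$ or $f$.

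*Proof.* Under $\mathbb P_{P,P}$ the fraction in (3) has mean one by exchangeability. Under $\mathbb P_1$, with probability tending to one, $h_n(X_I)\ge ne^{dn}$ and $\sum_kh_n(Z^k_{1:n})\le nK$. The fraction is then at least $(K+1)/(1+Ke^{-f})\ge e^f/2$. ∎

Now place such windows at the leaves of a binary tree, giving each leaf its own $K$ runs. For a node $v$, let $f_v$ be the total weight of the leaves below it. Between the time spans of its children $v'$ and $v''$, leave a gap of $\lceil(f_v+\log C)/\kappa\rceil$ observations, and put
$$
E_v=\tfrac12E_{v'}E_{v''}.
$$
Each $E_v$ is an e-variable for $\mathcal A$. To see this, note that $\bar E_v:=\mathbb E_{P,P}[E_v\mid X]$ lies in $[0,e^{f_v}]$ and depends only on the data in the span of $v$. It equals $\frac12\bar E_{v'}\bar E_{v''}$. By induction and Theorem A.2,
$$
\mathbb E_{P,P}[E_v]\le\tfrac12\big(1+e^{-f_v}e^{f_{v'}}e^{f_{v''}}\big)=1 .
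$$

Up to rounding and the terms in $\log C$, the gaps take time $\kappa^{-1}\sum_{v\text{ internal}}f_v$. This sum equals $\sum_{i\text{ leaf}}f_i\operatorname{depth}(i)$, which is the objective of Huffman coding [13].

**Definition 3.2 (Huffman cost).** For $f,m>0$, let $H_m(f)$ be the infimum of $\sum_if_i\operatorname{depth}(i)$ over finite binary trees with leaf weights $f_i\in(0,m]$ summing to $f$. For $d\in(0,\infty]$ put
$$
\tau(f)=\frac fd+\frac{H_m(f)}\kappa,\qquad G(t;d,\kappa,m)=\sup\{f:\tau(f)\le t\}.
$$

**Lemma 3.3 (Properties of the cost, see Proof B.2).**

1. With $N=\lceil f/m\rceil$ and $k=\lceil\log_2N\rceil$, a tree with $N$ leaves attains
$$
H_m(f)=kf-(2^k-N)m .
$$
2. $\tau(af)\le a\tau(f)$ for $0<a\le1$, and $\tau(f_1+f_2)\le\tau(f_1)+\tau(f_2)+(f_1+f_2)/\kappa$.
3. $G$ is nondecreasing in each argument, and $\min(dt,m)\le G\le dt$. For $a>0$,
$$
G(t;ad,a\kappa,am)=G(at;d,\kappa,am)=a\,G(t;d,\kappa,m).
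$$
4. For fixed $d$ and $\kappa$, $G(t;d,\kappa,m)\sim\kappa t/\log_2(t/m)$ as $t/m\to\infty$.

Enumerate by $j=1,2,\dots$ the pairs consisting of a score and a rational $d>0$. At time $s$ take $K=\lfloor M(s)/s\rfloor$ and $m=\log K$. Let $f$ be the largest positive integer for which the tree of Lemma 3.3(1), with its gaps, fits into $[1,s]$. Let $E^{(s,j)}$ be the e-variable at its root, or $1$ if $K<2$ or no tree fits. The tree has at most $s$ leaves, so the budget is respected. Put
$$
W_t^*=\frac12+\frac12\sum_{s\le t}\sum_{j\le s}\frac{2^{-j}}{s(s+1)}E^{(s,j)} . \tag{4}
$$
This process is nondecreasing, and its limit has mean at most one under $\mathbb P_{P,P}$ for every $P\in\mathcal A$. Hence it is an e-process for $\mathcal A$. It does not depend on $P_0$ or $P_1$.

**Theorem 3.4 (Exact growth optimality, see Proof B.4).** Assume Notations 2.3, and let $t^{-1}\log M(t)\to\gamma\in[0,\infty)$. For both $\mathcal A$ and $\mathcal B$, the optimal growth is
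$$
a_t=\begin{cases}\Gamma\, t,\quad\text{where }\ \Gamma=\sup\Big\{f:\ \dfrac fD+\dfrac{H_\gamma(f)}\kappa\le1\Big\},&\text{if }\gamma>0,\\[3mm]
\dfrac{\kappa t}{\log_2\big(t/\log M(t)\big)},&\text{if }\gamma=0.\end{cases}
$$
It is attained by the e-process (4), whose test therefore has power one.

The converse rests on the following construction.

**Proposition 3.5 (Undetectable planting, see Proof B.3).** There is $R_0=R_0(c,C_0,C,\kappa)$ with the following property. Let $\varepsilon\in(0,1]$, $d\in(0,\infty]$ and $m>0$. Let $\ell,r$ be positive integers with $\ell\le\varepsilon m/(4\kappa)$ and $R:=r\ell\ge R_0$. Let $\nu_1,\dots,\nu_r$ be probability measures on $\mathcal X^\ell$. If $d<\infty$, assume $c\,\nu_i\le e^{d\ell}P_0^\ell$ for all $i$. Then there is a stationary law $P'\in\mathcal B$ such that
$$
\|P'^n-P_0^n\|\le ne^{-m}\qquad\text{for all }n\geq1, \tag{5}
$$
$$
P'^R\ge R^{-5r}\exp\big(-G(R;d,(1+\varepsilon)\kappa,m)\big)\ \nu_1\otimes\dots\otimes\nu_r . \tag{6}
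$$

Simply inserting rare stretches of the alternative into $P_0$ would create long-range dependence. The proof inserts signed measures instead, which cancel exactly whenever a long enough part of the stretch is unobserved. The Huffman cost governs how much can be inserted before the resulting measure stops being positive.

**Remark 3.6 (The shape of the rate).** Put $\Gamma_1=D\kappa/(D+\kappa)$. Then
$$
\Gamma=D\ \ (\gamma\ge D),\qquad \Gamma=\gamma\ \ (\Gamma_1\le\gamma\le D),\qquad \Gamma=\Gamma_1\ \ (\Gamma_1/2\le\gamma\le\Gamma_1).
$$
In the second range a single comparison of whole records is optimal. In the third, squaring the number of runs gains nothing to first order. The theorem applies even if $P_0$ and $P_1$ are in fact i.i.d. The loss then arises because the runs cannot certify independence on rare events.

**Remark 3.7 (Sample size).** Let $\alpha\to0$ and $M=\alpha^{-\theta}$, where $1/\theta$ is not an integer. Apply the theorem with $t=x\log(1/\alpha)$ and $\gamma=\theta/x$, noting that a level-$\alpha$ test gives the e-variable $1\{\text{reject}\}/\alpha$. The best power tends to one if $x>1/D+H_\theta(1)/\kappa$, and to zero under the reverse strict inequality. The first values are:

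| $\theta$ | $>1$ | $(\frac12,1)$ | $(\frac13,\frac12)$ | $(\frac14,\frac13)$ |
|---|---|---|---|---|
| $H_\theta(1)$ | $0$ | $1$ | $2-\theta$ | $2$ |

## 4 An alternative scenario: simulators that forget their state

Mixing coefficients measure forgetting on average over the past. Sometimes more is known, namely that the simulator forgets every internal state at a given speed.

Let $\mathcal H\subseteq\mathcal B$ be the class of stationary hidden Markov laws whose hidden chain satisfies (1) with $C$ in place of $C_0$. The state space, kernel and emission laws are unknown, and no transition density is required. The test still sees only the outputs of stationary runs.

Fix a score, $0<d<\kappa$, $k\ge2$, and $g$ with $Ce^{-(\kappa-d)g}\le\frac12$. Put $K=\lceil e^{dkg}\rceil$. For $1\le j<k$, let $V_j$ be the e-variable (3) on the window $(jg,kg]$, with weight $d(k-j)g$ and its own runs. Define backwards
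$$
V_k=B_k=1,\qquad B_{j-1}=\min\{\tfrac12V_j,\ e^{dg}B_j\}\quad(j=k,\dots,1). \tag{7}
$$
Proof B.5 shows that $B_0$ has mean at most one from every initial hidden state, although it is calibrated only on stationary runs. Copies of $B_0$ on successive blocks of length $kg$, with fresh runs, can therefore be multiplied.

Enumerate the parameter choices with $d$ rational. For each, use in (4) the product over the blocks completed by time $s$, replaced by $1$ if $Ks>M(s)$.

**Theorem 4.1 (Growth is capped by the forgetting rate, see Proof B.5).** Assume Notations 2.3 and $\log M(t)=o(t)$. The optimal growth for $\mathcal H$ is
$$
a_t=\min(D,\kappa)\,t ,
$$
and the e-process just defined attains it.

Thus, for this class and these budgets, the full Kullback–Leibler rate is attainable exactly when $D\le\kappa$.

## 5 Discussion

For independent data, a constant number of simulations per observation nearly replaces the likelihood. For dependent data with a hidden state, the answer depends on what is known about the memory of the simulator. Uniform forgetting gives the rate $\min(D,\kappa)$ at any superlinear subexponential budget. Geometric mixing alone gives a positive rate only at exponential budgets, where the rate is determined by the Huffman cost.

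The results are first-order asymptotics, and lower-order terms will matter at conventional significance levels. The sum over all scores in (4) serves to prove universality. In practice a trained classifier can replace $h_n$ without affecting validity. The exact rates for $\varphi$-mixing simulators, and for $\mathcal H$ at exponential budgets, are not determined here.

# Appendix

## A Theorems

**Theorem A.1 (Donsker–Varadhan formula, see [14]).** For probability measures $\mu,\mu'$ on a standard Borel space,
$$
\mathrm{KL}(\mu\|\mu')=\sup_u\{\mathbb E_\mu[u]-\log\mathbb E_{\mu'}[e^u]\},
$$
where $u$ ranges over bounded measurable functions.

**Theorem A.2 (Covariance inequality).** If $U\in[0,x]$ is a function of $(X_i)_{i\le0}$ and $V\in[0,y]$ is a function of $(X_i)_{i>g}$, then
$$
\mathbb E_P[UV]\le\mathbb E_P[U]\,\mathbb E_P[V]+xy\,a_P(g).
$$
This follows by integrating the definition of $a_P$ over the level sets of $U$ and $V$.

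## B Proofs

### Proof B.1 (Lemma 2.4)

Put $D_n=\mathrm{KL}(P_1^n\|P_0^n)$. By (2) and stationarity,
$$
D_{a+b}\ge\mathrm{KL}(P_1^{a+b}\|P_0^a\otimes P_0^b)-\log c\ge D_a+D_b-\log c .
$$
So $D_n/n$ converges to $\sup_n(D_n-\log c)/n$. Since $D<\infty$, every $D_n$ is finite.

Choose $b$ with $D_b-\log c>db$. In Theorem A.1 the supremum may be restricted to scores, by uniformly bounded approximation in $L^1(P_0^b+P_1^b)$. After adding a rational constant, we obtain a score with $\mathbb E_{P_1}[u]>db$ and $c\,\mathbb E_{P_0}[e^u]\le1$.

Split the sum defining $h_n$ according to $i\bmod b$. Hölder's inequality and (2) give $\mathbb E_{P_0}[h_n]\le1$. The ergodic theorem gives $n^{-1}\log h_n\to\mathbb E_{P_1}[u]/b>d$ under $P_1$. So the score is $d$-good.

Since $\mathbb E_{P_1}[h_n/\Lambda_n]\le1$, it follows that $P_1(\Lambda_n<e^{dn})\to0$ for each $d<D$. Also $\mathbb E_{P_1}[(\log\Lambda_n)_-]\le1$. Hence $(D-n^{-1}\log\Lambda_n)_+\to0$ in $L^1$. Together with $D_n/n\to D$, this gives convergence in $L^1$. ∎

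### Proof B.2 (Lemma 3.3)

1.) Take a tree with $2^k-N$ leaves at depth $k-1$ and $2N-2^k$ leaves at depth $k$. Give one of the latter the weight $f-(N-1)m$, and all other leaves the weight $m$. This attains the stated value.

Conversely, consider any admissible tree, with depths $d_i$. Let $n$ be the number of leaves of depth at most $k$. Since $j\le2^j-1$ for integers $j\geq0$,
$$
kf-\sum_if_id_i\le m\Big(\sum_{d_i\le k}2^{k-d_i}-n\Big)-(f-nm)_+ .
$$
If $n\ge N$, Kraft's inequality bounds the right side by $m(2^k-N)$. If $n<N$, some leaf is deeper than $k$, so the inner sum is at most $2^k-1$. The right side is then at most $m(2^k-1)-f<m(2^k-N)$.

2.) For the first inequality, scale all leaf weights by $a$. For the second, join two trees under a new root. In particular $\tau$ is increasing, so $\tau(f)\le t$ whenever $f<G$.

3.) These follow because $H_m(f)$ is nonincreasing in $m$, vanishes for $f\le m$, and satisfies $H_{am}(af)=aH_m(f)$.

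4.) By 1.), $H_m(f)=f\,(\log_2(f/m)+O(1))$ for $f\ge m$. For fixed $a>0$ and $f=a\kappa t/\log_2(t/m)$, this gives $\tau(f)\sim at$. ∎

### Proof B.3 (Proposition 3.5)

Put $\kappa'=(1+\varepsilon)\kappa$. For $1\le n\le r$ put
$$
F(n)=G(n\ell;d,\kappa',m),\qquad w_n=R^{-5n}e^{-F(n)},\qquad k_n=\min\Big\{n,\Big\lfloor\frac{F(n)}{\kappa'\ell}\Big\rfloor+1\Big\}.
$$

**1.) Patches.** A *patch* $p$ of size $n$ is a time interval of length $n\ell$, starting at any integer. It is divided into $n$ blocks of length $\ell$, which carry consecutive labels $j+1,\dots,j+n$ from $\{1,\dots,r\}$. At most $R^2$ patches end at a given time, and at most $R^3$ contain a given time. Any run of consecutive blocks of a patch is again a patch.

Write $w_p=w_n$ and $\nu_p=\nu_{j+1}\otimes\dots\otimes\nu_{j+n}$. Let $O_p$ be the Markov operator on signed measures that overwrites the coordinates in $p$ by an independent draw from $\nu_p$. Operators of disjoint patches commute.

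Call $p$ *long* if $F(n)\ge m$, and *short* otherwise. For a short patch, Lemma 3.3(3) gives $d<\infty$ and $F(n)=dn\ell$. The assumption on the $\nu_i$ and (2) then give
$$
w_p\nu_p\le R^{-5}P_0^{n\ell}\qquad(p\text{ short}). \tag{8}
$$

A *hole* of a long patch $p$ is a run of $k_n$ consecutive blocks of $p$. Holes may overlap. For a set $\mathcal S$ of holes, the *pieces* of $(p,\mathcal S)$ are the maximal runs of blocks of $p$ not covered by $\mathcal S$. Define
$$
\Delta_p=w_p\sum_{\mathcal S}(-1)^{|\mathcal S|}\prod_{u\text{ piece of }(p,\mathcal S)}O_u .
$$
Its operator norm satisfies
$$
\|\Delta_p\|\le2^nw_n\le2R^{-5}e^{-F(n)}. \tag{9}
$$

The operator has the following *cancellation property*: if all coordinates of some hole are integrated out, the output of $\Delta_p$ vanishes. Indeed, adding that hole to $\mathcal S$, or removing it, changes the sign and changes the overwritten blocks only inside the hole.

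For a finite interval $I$ put
$$
\Phi_I=\sum_{\mathcal F}\prod_{p\in\mathcal F}\Delta_p ,
$$
where $\mathcal F$ ranges over families of disjoint long patches in $I$, including the empty family. By cancellation, $\Phi_I$ preserves total mass.

**2.) An inequality for the weights.** We claim that, for $p$ long and $\mathcal S\ne\emptyset$,
$$
z(p,\mathcal S):=\frac{w_p}{\prod_{u\text{ piece}}w_u}\le R^{-5|\mathcal S|}. \tag{10}
$$
First we show that, for positive integers $a,b,g$ with $a+g+b\le r$,
$$
\kappa'g\ell>F(a+g+b)\quad\Longrightarrow\quad F(a)+F(b)\le F(a+g+b). \tag{11}
$$
If not, there are positive $f_1<F(a)$ and $f_2<F(b)$ with $F(a+g+b)<f_1+f_2\le\kappa'g\ell$. Lemma 3.3(2), with $\kappa'$ in place of $\kappa$, gives $\tau(f_1+f_2)\le(a+b+g)\ell$. This contradicts the definition of $F$.

Let the pieces have sizes $n_1,n_2,\dots$. If $k_n=n$, there are none. Otherwise successive pieces are separated by at least $k_n$ blocks, and $\kappa'k_n\ell>F(n)$. Since $F$ is nondecreasing, we may apply (11) to the span of the first $i$ pieces and the next piece, for each $i$. This gives $\sum_iF(n_i)\le F(n)$. Distinct holes have distinct first blocks, so $n-\sum_in_i\ge|\mathcal S|$. These two inequalities prove (10).

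**3.) Positivity.** We show that $\Phi_{(0,b]}$ maps the law of $Y_{1:b}$ given $(S_0,S_{b+1})=(s_0,s)$ to a probability measure. The induction is of the kind used for the local lemma and the repulsive lattice gas [15, 16].

*a.) Regrouping.* Allow short patches in $\mathcal F$ as well, with $\Delta_p:=w_pO_p-w_pO_p$. This leaves $\Phi_{(0,b]}$ unchanged. After expanding every $\Delta_p$, each factor is of one of three kinds:

- (i) $w_pO_p$, from a long patch with $\mathcal S=\emptyset$ or from a short patch;
- (ii) the term $(p,\mathcal S)$ of a long patch, with $\mathcal S\neq\emptyset$;
- (iii) $-w_pO_p$, from a short patch.

To each term of the expansion, assign the family $\mathcal M$ consisting of its patches of kind (i) and the pieces of its factors of kind (ii).

Conversely, fix a family $\mathcal M$ of disjoint patches in $(0,b]$. A *defect* is either of the following:

- a pair $(p,\mathcal S)$ of kind (ii) whose pieces are exactly the members of $\mathcal M$ meeting $p$, with scalar *value* $(-1)^{|\mathcal S|}z(p,\mathcal S)$;
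- a short patch $p$ meeting no member of $\mathcal M$, with operator *value* $-w_pO_p$.

The terms assigned to $\mathcal M$ correspond bijectively to families of defects on disjoint patches. Let $\Xi_i^{\mathcal M}$ be the sum, over such families inside $(0,i]$, of the products of their values. Then
$$
\Phi_{(0,b]}=\sum_{\mathcal M}\Big(\prod_{u\in\mathcal M}w_uO_u\Big)\,\Xi_b^{\mathcal M}. \tag{12}
$$
It suffices to show that each $\Xi_b^{\mathcal M}$ maps the conditional law to a nonnegative measure.

*b.) A recursion.* For measures $v(\cdot\,;s)$ indexed by a hidden state, let $\mathsf A$ append one step of the chain:
$$
(\mathsf Av)(dx,dy;s)=\int v(dx;s')\,\lambda(s',dy)\,q(s',s)\,\pi(ds').
$$
Put $v_0(s)=q(s_0,s)$ and $v_i=\Xi_i^{\mathcal M}\mathsf A^iv_0$. The conditional law above is a positive multiple of $(\mathsf A^bv_0)(\cdot\,;s)$, so we need $v_b\ge0$. Separating the defect that ends at $i$, if there is one, gives
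$$
v_i=\mathsf Av_{i-1}+\sum_{\text{defects ending at }i}(\text{value})\ \mathsf A^Lv_{i-L}, \tag{13}
$$
where $L\le R$ is the length of the defect's patch.

*c.) Induction.* We prove that, as measures and for every $s$,
$$
|v_i-\mathsf Av_{i-1}|\le\frac1{2R}\,\mathsf Av_{i-1}. \tag{14}
$$
Assume this for all smaller indices. Then $v_j\ge0$ for $j<i$, and for $L\le\min(R,i)$,
$$
\mathsf A^Lv_{i-L}\le\Big(1-\frac1{2R}\Big)^{-R}\mathsf Av_{i-1}\le2\,\mathsf Av_{i-1}.
$$

Put $\bar v_j=\int v_j(\cdot\,;s)\pi(ds)$. By (14) and $q\ge c^{-1}$, we have $v_j(\cdot\,;s)\ge\bar v_j/(3c)$ for $j<i$. Hence, for a short patch $p$ occupying $(j,i]$, with $L=i-j$,
$$
\mathsf A^Lv_j\ge\frac1{3c^2}\,\bar v_j\otimes P_0^L,\qquad O_p\mathsf A^Lv_j\le c\,\bar v_j\otimes\nu_p .
$$
The second inequality holds because $T^L$ has density at most $c$. By (8), it follows that $w_pO_p\mathsf A^Lv_j\le3c^3R^{-5}\mathsf A^Lv_j$.

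For a long patch, (10) bounds the sum of the absolute values of its defects by $(1+R^{-5})^R-1\le2R^{-4}$.

At most $R^2$ patches end at $i$. So the sum in (13) is at most $12c^3R^{-2}\mathsf Av_{i-1}$ in absolute value. This proves (14) for $R\ge24c^3$.

*d.) Consequences.* Let $I'$ and $I''$ be intervals separated by at least one time point. Given the hidden states outside them, $Y_{I'}$, $Y_{I''}$ and the remaining outputs are independent, and the first two have conditional laws of the form just treated. Hence $\Phi_{I'}P_0$ and $\Phi_{I'}\Phi_{I''}P_0$ are probability measures. This remains true if $P_0$ is first conditioned on a hidden state outside the intervals. Likewise, each term of (12) maps $P_0$ to a nonnegative measure.

**4.) The law $P'$, and the bounds (5) and (6).** Let $A$ be a finite interval, and let $I$ contain all times within distance $R$ of $A$. By cancellation, a family containing a patch disjoint from $A$ contributes nothing to the marginal of $\Phi_IP_0$ on $A$. So this marginal does not depend on $I$. These marginals are consistent and shift invariant, and they define a stationary law $P'$.

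Group the nonempty families in $\Phi_I$ by their rightmost patch. By 3.d) and (9),
$$
\|\Phi_IP_0-P_0\|\le\sum_{p\subseteq I\text{ long}}\|\Delta_p\|\le2|I|R^{-3}e^{-m}.
$$
Taking $|I|=n+2R$ proves (5) for $R\ge3$.

Let $p^*$ be the patch of size $r$ occupying $(0,R]$. Pieces of factors of kind (ii) have size less than $r$, so $p^*$ can enter $\mathcal M$ only through a factor of kind (i). In the decomposition (12) of $\Phi_IP_0$, the terms with $p^*\in\mathcal M$ therefore sum to
$$
w_rO_{p^*}\Phi_{I'}\Phi_{I''}P_0,
$$
where $I'$ and $I''$ are the two parts of $I\setminus p^*$. The marginal of this measure on $(0,R]$ is $w_r\,\nu_1\otimes\dots\otimes\nu_r$. All other terms are nonnegative, which proves (6).

**5.) The mixing bound.** The case $g=0$ holds because $C\ge1$. Let $g\ge1$ and $N\ge g+R$. Split $I=(-N,N]$ into
$$
I_-=(-N,0],\qquad J=(0,g],\qquad I_+=(g,N].
$$
Let $\mu$, $\mu_-$ and $\mu_+$ be the marginals of $\Phi_IP_0$ on $I_-\cup I_+$, $I_-$ and $I_+$. By cancellation, we may discard every patch that has a hole inside $J$. This includes all patches contained in $J$.

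For a remaining long patch of size $n$, put $g(p)=|p\cap J|$. Then $g(p)<(k_n+1)\ell$. Since $\ell\le\varepsilon m/(4\kappa)$ and $m\le F(n)$,
$$
\kappa g(p)\le\frac{F(n)}{1+\varepsilon}+2\kappa\ell\le F(n)\Big(\frac1{1+\varepsilon}+\frac\varepsilon2\Big)\le F(n).
$$
Let $\mathcal P_-$ be the set of remaining patches containing $0$ and $1$, and $\mathcal P_+$ the set of those containing $g$ and $g+1$. By (9),
$$
\sum_{p\in\mathcal P_\pm}\|\Delta_p\|\,e^{\kappa g(p)}\le\delta:=2R^{-2}. \tag{15}
$$
Call the patches in $\mathcal P_-\cap\mathcal P_+$ *bridges*. They have $g(p)=g$. We also allow the symbol $p=\emptyset$, with $\Delta_\emptyset$ the identity and $g(\emptyset)=0$.

For $p\in\mathcal P_-\cup\{\emptyset\}$, let $\rho_p^-(s)$ be the marginal on $I_-$ of
$$
\Delta_p\,\Phi_{I_-\setminus p}\,P_0(\,\cdot\mid S_1=s).
$$
Define $\rho_p^+(s)$ on $I_+$ in the same way, conditioning on $S_g=s$. By 3.d), $\|\rho_p^\pm(s)\|\le\|\Delta_p\|$. The sums $\rho^\pm=\sum_p\rho_p^\pm$ therefore satisfy
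$$
\|\rho^\pm(s)\|\le1+\delta,\qquad \mu_\pm=\int\rho^\pm(s)\,\pi(ds).
$$

Let $\Pi$ be the law of $(S_1,S_g)$. Given these states, $Y_{I_-}$ and $Y_{I_+}$ are independent. So the families without a bridge contribute to $\mu$ exactly
$$
\sum_{(p,p')}\int\rho_p^-(s)\otimes\rho_{p'}^+(s')\,\Pi(ds,ds'),
$$
where $p\in\mathcal P_-\cup\{\emptyset\}$ and $p'\in\mathcal P_+\cup\{\emptyset\}$ are disjoint and neither is a bridge.

Every pair omitted from this sum has $g(p)+g(p')\ge g$. By (15), the omitted pairs have total norm at most $(2\delta+\delta^2)e^{-\kappa g}$. The families containing a given bridge $p$ sum to $\Delta_p$ applied to a probability measure, by 3.d). So the families with a bridge contribute norm at most $\delta e^{-\kappa g}$. Therefore
$$
\|\mu-\mu_-\otimes\mu_+\|\le(1+\delta)^2\|\Pi-\pi\otimes\pi\|+(3\delta+\delta^2)e^{-\kappa g}.
$$
Restrict to coordinates at distance more than $R$ from the ends of $I$, and let $N\to\infty$. With (1), this gives
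$$
\beta_{P'}(g)\le\big((1+\delta)^2C_0e^\kappa+2\delta\big)e^{-\kappa g}\le Ce^{-\kappa g}
$$
for $R\ge R_0$. ∎

### Proof B.4 (Theorem 3.4)

Since $\mathcal B\subseteq\mathcal A$, it suffices to bound (4) from below and to prove the converse for $\mathcal B$.

**1.) Attainment.** Fix a rational $d\in(0,D)$ and a $d$-good score, with index $j$. At time $t$ we have $m=\log\lfloor M(t)/t\rfloor\to\infty$.

The tree of weight $f$ has $N=\lceil f/m\rceil$ leaves and occupies $\tau(f)+O(N)$ time points. For $f\le dt$ the last term is $o(t)$. By Lemma 3.3(2), the chosen weight therefore satisfies $f\sim G(t;d,\kappa,m)$.

The variable $f-\log E^{(t,j)}$ is nonnegative. Let $f_i$ and $n_i$ be the leaf weights and window lengths, and take $\eta\le1$. By Lemma 3.1, for every $x>0$,
$$
\mathbb E_1\big[f-\log E^{(t,j)}\big]\le N\log8+\sum_if_i\,\eta(n_i)\le N(\log8+x)+f\sup_{n\ge x/d}\eta(n).
$$
Since $N=o(f)$, this expectation is $o(f)$. The weights in (4) cost $O(\log t)$. Hence
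$$
\log W_t^*\ge(1-o_{\mathbb P_1}(1))\,G(t;d,\kappa,m).
$$

If $\gamma>0$, then $m\sim\gamma t$, and Lemma 3.3(3) gives $G\ge(d/D-o(1))\Gamma t$. Now let $d\uparrow D$.

If $\gamma=0$, then $G\sim a_t$ by Lemma 3.3(4). This uses $\log_2(t/m)\sim\log_2(t/\log M(t))$. That relation holds whenever $1\le m=o(t)$ and $|m-\log M(t)|\le(\log t)^3$. Indeed, either $m$ and $\log M(t)$ are within a factor two of each other, or both are $O((\log t)^3)$.

Since $W_t^*\ge\frac12$, the lower bound also holds in expectation.

**2.) Change of measure.** As in [17], we compare $P_0$ with a law that differs from it only on rare events. Let $W_t$ be an e-variable for a class containing $P'$. Suppose $P'^R\ge w\nu$, where $R\ge t$ and $\nu$ is a probability measure.

Let $\psi(x)$ be the probability that $\log W_t\ge f$ when the data are $x\in\mathcal X^R$ and the runs have law $P_0$. Apply Markov's inequality under $\mathbb P_{P',P'}$, and then replace the law of the runs by $P_0$. This gives
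$$
\int\psi\,d\nu\le\frac{e^{-f}}w+M(t)\,\|P'^t-P_0^t\|. \tag{16}
$$
Below we fix $\varepsilon\in(0,1]$ and take $f=(1+2\varepsilon)a_t$.

**3.) The converse for $\gamma>0$.** Put $d=(1+\varepsilon)D$ and $m=(1+\varepsilon)\gamma t$. Fix an integer $r\ge8\kappa/(\varepsilon\gamma)$, and put $\ell=\lceil t/r\rceil$. Then $R=t+O(1)$, and $\ell\le\varepsilon m/(4\kappa)$ for large $t$.

Let $\zeta=\frac\varepsilon4\min(\Gamma,\gamma)$. Call a block *typical* if $|\log\Lambda_\ell-D\ell|\le\zeta\ell$. By Lemma 2.4, this has $P_1$-probability tending to one. Let each $\nu_i$ be $P_1^\ell$ conditioned on being typical. Since $\zeta<\varepsilon D$, we have $c\nu_i\le e^{d\ell}P_0^\ell$ for large $t$.

Apply Proposition 3.5, and put $\nu=\bigotimes_i\nu_i$. By Lemma 3.3(3), the factor $w$ in (6) satisfies $\log(1/w)\le(1+\varepsilon)\Gamma t+o(t)$. Hence (5) and (16) give
$$
\int\psi\,d\nu\le e^{-\varepsilon\Gamma t+o(t)}+e^{-\varepsilon\gamma t+o(t)}\le e^{-4\zeta t+o(t)}.
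$$

Let $\mathcal T$ be the event that all $r$ blocks are typical and $\log\Lambda_R\le(D+\zeta)R$. Since $r$ is fixed, $P_1(\mathcal T)\to1$. On $\mathcal T$, by (2),
$$
P_1^R\le e^{(D+\zeta)R}c^r(P_0^\ell)^{\otimes r}\le c^re^{2\zeta R}\,\nu .
$$
Therefore
$$
\mathbb P_1(\log W_t\ge f)\le P_1(\mathcal T^c)+e^{-2\zeta t+o(t)}\to0 .
$$

**4.) The converse for $\gamma=0$.** Put
$$
d=\infty,\qquad m=\log M(t)+(\log t)^3,\qquad \ell=\lfloor\varepsilon m/(4\kappa)\rfloor,\qquad r=\lceil t/\ell\rceil .
$$
Then $R\sim t$ and $r\log R=O(t/(\log t)^2)=o(a_t)$.

For any $x\in\mathcal X^R$, apply Proposition 3.5 with $\nu_i$ the point mass at the $i$-th block of $x$. By Lemma 3.3(4) and the relation noted in 1.), $\log(1/w)=(1+\varepsilon+o(1))a_t$. So (5) and (16) give
$$
\sup_x\psi(x)\le e^{-(\varepsilon-o(1))a_t}+te^{-(\log t)^3}=o(1/t). \tag{17}
$$

**5.) The converse in expectation.** Since $P_0$ belongs to the class, $\mathbb E_1[W_t/\Lambda_t]\le1$. Using $(\log W_t)_+\le(\log\Lambda_t)_++W_t/\Lambda_t$, we get
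$$
\mathbb E_1[(\log W_t)_+]\le f+1+\mathbb E_1\big[(\log\Lambda_t)_+\,1\{\log W_t\ge f\}\big].
$$
If $\gamma>0$, the last term is $o(t)$, by 3.) and the $L^1$ convergence in Lemma 2.4. If $\gamma=0$, it is $o(1)$ by (17). Since $\varepsilon$ was arbitrary, both conditions of Definition 2.5 hold. ∎

### Proof B.5 (Theorem 4.1)

**1.) Validity.** Let $P\in\mathcal H$. In this step, $S$, $T$ and $\pi$ refer to its hidden chain. We show by backward induction that
$$
\mathbb E_{P,P}[B_j\mid S_{jg}=s]\le1\qquad\text{for all }s .
$$
This is clear for $j=k$. Assume it for $j$, and put $\phi(s)=\mathbb E_{P,P}[B_{j-1}\mid S_{jg}=s]$. By (7) and Lemma 3.1, we have $0\le\phi\le e^{dg}$ and $\int\phi\,d\pi\le\frac12$. The variable $B_{j-1}$ uses only data after time $jg$. Hence
$$
\mathbb E_{P,P}[B_{j-1}\mid S_{(j-1)g}=s]=T^g\phi(s)\le\tfrac12+Ce^{-\kappa g}e^{dg}\le1 .
$$
By the Markov property, each block factor has conditional mean at most one given the earlier factors. So their product is an e-variable. It uses at most $Kt$ runs by time $t$.

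**2.) Attainment.** Take a rational $0<d<\min(D,\kappa)$ and a $d$-good score. We always have $\frac14\le B_0\le e^{d(k-1)g}$. If $V_j\ge e^{d(k-j)g}/4$ for all $1\le j<k$, backward induction in (7) gives $B_0\ge e^{d(k-1)g}/8$.

By Lemma 3.1, the nonnegative variable $d(k-1)g-\log B_0$ therefore has $\mathbb P_1$-mean $o(g)$, as $g\to\infty$ with $k$ fixed. Sum over blocks and apply Markov's inequality. For every $\varepsilon>0$, this bounds
$$
\limsup_t\ \mathbb P_1\Big(\log W_t^*<\big(d(1-1/k)-\varepsilon\big)t\Big)
$$
by a quantity that tends to zero as $g\to\infty$. Since $W^*$ includes every large $g$, this upper limit is zero. Now let $k\to\infty$ and $d\uparrow\min(D,\kappa)$.

**3.) The converse.** The upper bound $Dt$ follows from $\mathbb E_1[W_t/\Lambda_t]\le1$ and Lemma 2.4.

For the upper bound $\kappa t$, fix $x\in\mathcal X^t$ and put $p=1/(t^2M(t))$. Run a stationary counter on $\{0,\dots,t\}$, independently of the chain and outputs of $P_0$. It moves from $0$ to $1$ with probability $p$, and from $i$ to $i+1$ with probability $e^{-\kappa}$ for $1\le i<t$. In all other cases it moves to $0$. Let $P'$ be the law of the process that outputs $x_i$ when the counter is at $i\ge1$, and the output of $P_0$ otherwise.

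For large $t$, the counter moves to $0$ from every state with probability at least $1-e^{-\kappa}$. So the joint hidden chain satisfies (1) with constant $C_0+1\le C$, and $P'\in\mathcal H$.

The stationary probability of a state $i\ge1$ is $pe^{-\kappa(i-1)}$ times that of $0$. Hence, for large $t$,
$$
\|P'^t-P_0^t\|\le\frac{2tp}{1-e^{-\kappa}},\qquad P'^t(\{x\})\ge\tfrac12\,p\,e^{-\kappa t}.
$$
Apply (16) with $\nu$ the point mass at $x$ and $f=(1+\varepsilon)\kappa t$. This gives
$$
\sup_x\psi(x)\le2t^2M(t)e^{-\varepsilon\kappa t}+O(1/t)\to0 .
$$
The statements in expectation follow as in steps 1.) and 5.) of Proof B.4. ∎
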